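# HOW FAST AND HOW OFTEN SGD ESCAPES FROM A STRONG MINIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient descent (SGD) with a suitable constant step size, started at distance $r$ from an interpolating strong minimizer, is known to leave a fixed neighborhood with probability $O(r^2)$. We ask what this probability really is when no linearized step is expanding, so that nonlinear terms decide. For smooth losses the answer is governed by their values. Suppose that the largest drop of any sample loss within distance $s$ of the minimizer is asymptotic to $as^q$. Then the fastest escape, over all orders of the data, takes $(1+o(1))\,r^{2-q}/(\alpha aq(q-2))$ steps of size $\alpha$, and repeating one sample is asymptotically optimal. Under random sampling the escape probability is $\exp(-\Theta(r^{2-q}))$, and $q$ can be fractional. For $q=3$ we also find the exact constant in the exponent. The main tool is a version of Euler's identity that holds along discrete paths without homogeneity.

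## 1 INTRODUCTION

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

and SGD with a constant step size,

$$x_{k+1}=x_k-\alpha\nabla f_{B_k}(x_k).\tag{2}$$

Each batch $B_k$ lists $m$ indices drawn independently and uniformly, and $f_B$ is the average of the corresponding components.

The paper *Training by Vanilla SGD with Larger Learning Rates*, cited below as (VSGD), studies Eq.(2) near a minimizer $x^*$ at which $\nabla^2f(x^*)\succ0$ and every $\nabla f_i(x^*)=0$. Its Lemma 3 bounds by $r^2/\epsilon^2$ the probability that a run started at distance $r$ ever leaves the ball of radius $\epsilon$. This exceptional event separates its high-probability theorem from its definition of a *point of attraction*, which requires every run to stay. How likely is the event, and how soon can it happen?

Write $H_i=\nabla^2f_i(x^*)$. If some matrix $I-\alpha H_i$ expands a direction, linearization already produces an escape. We treat the case $0\preceq\alpha H_i\prec 2I$. The matrix $I-\alpha H_i$ then has norm exactly one whenever $H_i$ is singular, as is usual for a single sample in a large model. Higher-order terms can push the iterate outward, and an order of the data might accumulate these pushes by switching between samples.

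The contributions are the following.

- We find the **fastest escape over all data orders**, with its exact leading constant. Asymptotically, switching gains nothing over repeating the best single sample (Theorem 2).
- We show that the **escape probability is stretched-exponential** in $1/r$ and identify its rational exponent (Theorem 3). For cubic degeneracies we compute the constant as well (Theorem 4).
- We prove an **Euler identity along paths** for any finite family of polynomials (Theorem 1). It tolerates Taylor remainders, so the results above need neither analyticity nor convexity of the components.

## 2 RELATED WORK

The $O(r^2)$ bound in (VSGD) follows a supermartingale argument of Tan & Vershynin (2019). Liu et al. (2023) prove a bound of the same type near non-isolated minimizers. Stability criteria based on the linearized iteration are given in (Wu et al., 2018; Chemnitz & Engel, 2025). Power laws for escape go back to Baxendale & Stroock (1988) for stochastic flows, and Gess & Heydecker (2026) obtain them for loss spikes of SGD. These laws require an expanding linearized step. Azizian et al. (2024) study large deviations as the step size tends to zero, whereas our step size is fixed.

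Shumailov et al. (2021) show experimentally that reordering data can disrupt training. For symmetric matrices, the joint spectral radius equals the largest individual spectral radius. Theorem 2 is a nonlinear counterpart in the critical case where this radius is one. We know of no earlier determination of the escape time or probability in this case.

For the gradient flow of one analytic function, Absil & Kurdyka (2006) characterize stable equilibria. Kurdyka et al. (2000) use the ratio $F(x)/\|x\|^q$ as a control function, and we borrow this idea for the single-sample trajectory. Lai & Song (2025) use Lipschitz stratifications to bound the diameter of subgradient sequences of one function, which is the closest precedent for Lemma 2. We also use the map $y\log(1/\|y\|)$ of Kalton & Peck (1979), the point-removal argument of Young (1936), and Cramér's exponential tilting. Three deeper cited results are stated in Appendix A.1.

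## 3 PRELIMINARIES

### 3.1 NOTATIONS

We normalize $x^*=0$ and $f_i(0)=0$. The norm $\|\cdot\|$ is Euclidean, $H_B=\nabla^2f_B(0)$, and $\Delta_k=x_{k+1}-x_k$. For a scalar or vector $y$, let $K(y)=y\log(1/\|y\|)$, with $K(0)=0$. We often use

$$\|K(y)-y\log(1/s)\|\le s\qquad\text{for }\|y\|\le s.\tag{3}$$

Positive constants $c,C$ may change from line to line. They never depend on the trajectory or its length.

### 3.2 ASSUMPTIONS

(A.1) Each $f_i$ is $C^\infty$ and $\nabla f_i(0)=0$.

(A.2) The step size is positive and $0\preceq\alpha H_i\prec2I$ for every $i$.

(A.3) The origin is a strong minimizer: $\frac1N\sum_iH_i\succ0$.

Fix a sufficiently small $\epsilon>0$, depending on the $f_i$, $\alpha$ and $m$. Let $\tau=\min\{k:\|x_k\|>\epsilon\}$.

**Definition 1.** *The escape time $T(r)$ is the least value of $\tau$ over all $\|x_0\|\le r$ and all batch sequences. The escape probability is $p(r)=\sup_{\|x_0\|\le r}\mathbb P(\tau<\infty)$.*

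**Definition 2.** *The depth at radius $s$ is $D(s)=-\min_i\min_{\|x\|\le s}f_i(x)\ge0$.*

**Lemma 1.** *Under (A.1) and (A.2), either $D(s)=O(s^n)$ for every $n$, or*

$$D(s)=as^q\,(1+O(s^\beta))\qquad(s\to0)$$

*for some $a,\beta>0$ and some rational $q\ge3$.*

In the first case we write $q=\infty$. This includes the case in which the origin minimizes every component.

## 4 RESULTS FOR NONCONVEX FUNCTIONS

We first state the path identity, then apply it to escape times and probabilities. The proofs are in Appendix A.2.

### 4.1 AN EULER IDENTITY ALONG PATHS

Fix a finite set $\mathcal H$ of real polynomials on $\mathbb R^d$. Take any points $x_0,\dots,x_n$ of norm at most $R\le1/8$ and any $h_0,\dots,h_{n-1}\in\mathcal H$. Put

$$e_k=\Delta_k+\alpha\nabla h_k(x_k),\qquad c_k=\alpha|h_k(x_k)|+\|\Delta_k\|^2+\|x_k\|\|e_k\|.$$

Let $\nu(\delta)$ be the largest number of index intervals $[k,l]$ with disjoint interiors and $\|x_l-x_k\|\ge\delta$. The quantity $\mathcal V=\int_0^\infty\nu(\delta)\,\delta\,d\delta$ measures the squared oscillations of the path at all scales.

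**Lemma 2.** *We have $\mathcal V\le C\sum_kc_k$, where $C$ depends only on $\mathcal H$ and $d$.*

**Theorem 1.** *With $\Lambda=\log(1/R)$, and $C$ depending only on $\mathcal H$ and $d$,*

$$\Big|\Lambda\big(\|x_n\|^2-\|x_0\|^2\big)+\sum_k\Big(2\alpha K(h_k(x_k))-\tfrac12K(\|\Delta_k\|^2)\Big)\Big|\le C\Big(R^2+\sum_k\big(c_k+R\Lambda\|e_k\|\big)\Big).$$

**Remark 1.** *For $h$ homogeneous of degree $q$, Euler's identity says $\langle x,\nabla h\rangle=qh$. In Theorem 1 the ratio $\log|h|/\log R$ plays the role of the degree. The error $R^2$ is paid once, however long the path is.*

### 4.2 THE FASTEST ESCAPE

Define the modified loss $\tilde f_B=f_B-\frac\alpha4\|\nabla f_B\|^2$.

**Lemma 3.** *Suppose that (A.1) and (A.2) hold and that $D(s)\le(a+o(1))s^q$, with $a>0$ and $2<q<\infty$. Then $\tilde f_B(x)\ge-(a+o(1))\|x\|^q$.*

*Moreover, for every $M>0$ and $\eta\in(0,1)$ there are $A,J$ such that the following holds for small $r$. Every trajectory with $\|x_0\|\le r$ and $\tau<\infty$ has a set of times $I\subset[0,\tau)$, a union of $J$ integer intervals, on which $r<\|x_k\|\le Ar$ and*

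$$\sum_{k\in I}(\eta+Y_k)\ge\frac{(1-\eta)\,r^{2-q}}{\alpha q(q-2)},\qquad Y_k:=\max\Big\{-\frac{\tilde f_{B_k}(x_k)}{\|x_k\|^q},\,-M\Big\}.\tag{4}$$

**Theorem 2.** *Suppose that (A.1) and (A.2) hold. If $q<\infty$, then*

$$T(r)\sim\frac{r^{2-q}}{\alpha\,a\,q(q-2)}\qquad(r\to0),$$

*and gradient descent on one fixed component attains this asymptotically. If $q=\infty$, then $T(r)$ grows faster than every power of $1/r$.*

This theorem does not use (A.3), so it also applies at degenerate saddles of $f$.

### 4.3 THE PROBABILITY OF ESCAPE

Let $n_*=\max_{u\ne0}\#\{i:H_iu=0\}$. Under (A.3) we have $n_*<N$.

**Theorem 3.** *Suppose that (A.1)–(A.3) hold. If $q<\infty$, then*

$$m\log\frac N{n_*}\le\liminf_{r\to0}\frac{\log(1/p(r))}{T(r)}\le\limsup_{r\to0}\frac{\log(1/p(r))}{T(r)}\le m\log N.$$

*In particular $p(r)=\exp(-\Theta(r^{2-q}))$, and the two bounds agree when $n_*=1$. If $q=\infty$, then for every $n$ we have $p(r)\le\exp(-r^{-n})$ for all small $r$.*

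Let $Q_i$ be the cubic term in the Taylor expansion of $f_i$. The case $q=3$ occurs exactly when some $Q_i$ does not vanish identically on $\ker H_i$. Define

$$\Phi(\lambda)=\max_{\|u\|=1}\ \frac1N\sum_{i:\,H_iu=0}e^{-\lambda Q_i(u)}.$$

**Theorem 4.** *Suppose that (A.1)–(A.3) hold and $q=3$. Then $\Phi(\lambda)=1$ has a unique positive solution $\lambda_*$, and*

$$\log\frac1{p(r)}\sim\frac m\alpha\cdot\frac{\lambda_*}{3r}.$$

Thus batch size and learning rate enter only through their ratio, throughout the range (A.2).

## 5 CASE STUDIES

Take $0<\alpha<2$ in these examples.

**A fractional exponent.** On $\mathbb R^2$, let $f_1(u,v)=v^4+4vu^4$ and $f_2=(u^2+v^2)/2$. The minimum of $f_1$ over $v$ is $-3|u|^{16/3}$, attained at $v=-|u|^{4/3}$. Hence $a=3$, $q=16/3$ and $n_*=1$. Theorems 2 and 3 give

$$\log\frac1{p(r)}\sim\frac{3m\log2}{160\,\alpha}\,r^{-10/3}.$$

**The likeliest escape need not be the fastest.** On $\mathbb R$, take the components $x^3$, $-x^3$ and $x^2/2$. Their mean is a strongly convex quadratic. Here $\Phi(\lambda)=\frac23\cosh\lambda$, so $\lambda_*=\log\frac{3+\sqrt5}2$. Repeating one sample would give the larger constant $\log3$.

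**Finiteness of the data set is essential.** For unit $u\in\mathbb R^2$, let $f_u(x)=\frac12(\langle u,x\rangle-\|x\|^2)^2$. These losses are nonnegative, so $D\equiv0$. At a small $x$, choose $u$ with $\langle u,x\rangle=\frac32\|x\|^2$. Then $\langle x,\nabla f_u(x)\rangle=-\|x\|^4/4$, and the step raises $\|x\|^2$ by at least $\alpha\|x\|^4/2$. The full family therefore escapes in $O(r^{-2})$ steps, while every finite subfamily needs superpolynomially many by Theorem 2. Each single $f_u$ admits such outward steps, so bounding one step at a time cannot prove the theorem.

## 6 CONCLUSION

When no linearized step expands, the depth of the sample losses determines the fastest escape and the order of the logarithm of the escape probability. We have not determined the constant in $\log p(r)$ when $q>3$ and $n_*>1$, nor treated the boundary case $\alpha\lambda_{\max}(H_i)=2$. The results are asymptotic, and the proofs give no explicit radius at which they take effect.

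## A APPENDIX

### A.1 CITED RESULTS AND AUXILIARY LEMMAS

Besides curve selection and Puiseux expansion for semialgebraic sets and functions, we use three published results.

**(F1) Resolution of singularities** (Hironaka; see Bierstone & Milman, 1988, Section 4). Given finitely many nonzero polynomials on a Euclidean space, there is a proper surjective analytic map from a real-analytic manifold onto that space with the following property. Near each point, in suitable coordinates, all the polynomials pull back to monomials times nonvanishing analytic functions.

**(F2) Lipschitz stratification** (Mostowski, 1985; Parusiński, 1988, existence theorem and Proposition 1.5). A compact semianalytic set $X$ of dimension $d$ has a filtration $X=X_d\supset\dots\supset X_0\supset X_{-1}=\emptyset$ by closed semianalytic sets, where each $X_j\setminus X_{j-1}$ is empty or a $j$-dimensional manifold. Call a vector field on $X$ *stratified* if it is tangent to these manifolds. The filtration can be chosen so that each unit vector tangent to $X_j\setminus X_{j-1}$ at $z$ extends to a stratified field with Lipschitz constant at most $C_0/\operatorname{dist}(z,X_{j-1})$. Here $\operatorname{dist}(z,\emptyset)=1$.

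By the usual uniform finiteness property of compact semianalytic sets, there is also a bound $n_0$ on the number of connected components of the intersection of any $X_j$ with any affine subspace.

**(F3) Lipschitz selection** (Fefferman & Shvartsman, 2018, Theorem 1.2). Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every set of at most $2^d$ points admits an $\ell$-Lipschitz selection, then the whole space admits a $C(d)\ell$-Lipschitz selection.

*Proof of Lemma 1.* Let $D_n$ be the depth of the Taylor polynomials of degree $n$. It is semialgebraic, and $D-D_n=O(s^{n+1})$. If $D$ is not $O(s^{n+1})$, the Puiseux expansion of $D_n$ has a leading term $as^q$ with rational $q<n+1$, which gives the claimed form. Since $H_i\succeq0$, we have $D=O(s^3)$, so $q\ge3$. □

**Lemma 4.** *For a path as in Section 4.1, there is a pseudometric $\varrho\le1$ on $\{0,\dots,n\}$ that satisfies the ultrametric inequality and $\|x_l-x_k\|\le\varrho(k,l)$, and has the following property. If $\sigma\in\{0,1\}$ and vectors $v_k$ satisfy $\|v_l-v_k-\sigma K(x_l-x_k)\|\le\ell\varrho(k,l)$ for all $k,l$, then*

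$$\Big|\tfrac12\langle v_0+v_n,x_n-x_0\rangle-\sum_k\Big(\langle v_k,\Delta_k\rangle+\tfrac\sigma4K(\|\Delta_k\|^2)\Big)\Big|\le C(\ell+\sigma)\mathcal V.\tag{5}$$

*Proof.* For each $\delta\in2^{\mathbb Z}$, start at time $0$ and repeatedly mark the first time at which the path is at distance at least $\delta$ from the previously marked point (initially $x_0$). There are at most $\nu(\delta)$ marks. Let $w_t$ be four times the largest $\delta$ for which $t$ is marked, or zero if there is none. Then

$$\sum_tw_t^2\le16\sum_{\delta\in2^{\mathbb Z}}\delta^2\nu(\delta)\le C\mathcal V.$$

Set $\varrho(k,l)=\max_{k<t\le l}w_t$ for $k<l$. If $\|x_l-x_k\|\ge2\delta$, then $(k,l]$ contains a mark for $\delta$. Hence $\|x_l-x_k\|\le\varrho(k,l)$. Also $\varrho\le1$, since the path has diameter at most $1/4$.

Put $\omega(k,l)=\frac12\langle v_k+v_l,x_l-x_k\rangle$. For $k\le t\le l$,

$$\omega(k,t)+\omega(t,l)-\omega(k,l)=\tfrac12\langle v_t-v_k,x_l-x_t\rangle-\tfrac12\langle v_l-v_t,x_t-x_k\rangle.$$

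Write $\varrho=\varrho(k,l)$; the expression vanishes if $\varrho=0$. Otherwise, by Eq.(3), each increment of $v$ here equals $\sigma\log(1/\varrho)$ times the corresponding increment of $x$, up to an error $(\ell+\sigma)\varrho$. The main terms cancel, so the expression is at most $(\ell+\sigma)\varrho^2$ in absolute value.

Split $[0,n]$ into $[0,t-1]$, $[t-1,t]$ and $[t,n]$, where $w_t$ is maximal. This changes $\omega$ by at most $2(\ell+\sigma)w_t^2$. Repeating on the outer pieces gives

$$\Big|\omega(0,n)-\sum_k\omega(k,k+1)\Big|\le2(\ell+\sigma)\sum_tw_t^2.$$

Finally, $\omega(k,k+1)=\langle v_k,\Delta_k\rangle+\frac\sigma4K(\|\Delta_k\|^2)+O(\ell w_{k+1}^2)$. □

**Lemma 5.** *With this $\varrho$, there are vectors $v_0,\dots,v_n$ such that, for all $k,l$ and $h\in\mathcal H$,*

$$\|v_k-K(x_k)\|\le C\|x_k\|,\qquad|\langle v_k,\nabla h(x_k)\rangle-K(h(x_k))|\le C|h(x_k)|,\tag{6}$$

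$$\|v_l-v_k-K(x_l-x_k)\|\le C\varrho(k,l).\tag{7}$$

*Proof.* First consider $2^d$ variable points $y_k$ in the closed unit ball. Apply (F1) to the coordinates of all $y_k$ and $y_l-y_k$ and to all $h(y_k)$, omitting zero polynomials. By properness, finitely many compact coordinate cubes $|\zeta_j|\le1$ cover the preimage of these configurations.

Given a configuration, take a preimage and the tangent vector $\dot\zeta_j=K(\zeta_j)$. Each of our polynomials has the form $g=u(\zeta)\prod_j\zeta_j^{\mu_j}$. Where $g\neq0$, its derivative along this vector is

$$\dot g=g\sum_j\mu_j\log(1/|\zeta_j|)+g\,\dot u/u=K(g)+O(|g|).$$

Where $g=0$ we have $\dot g=0$. By Eq.(3), applied to coordinates, the vectors $v_k=\dot y_k$ satisfy Eq.(6) at the points $y_k$, and Eq.(7) with $\|y_l-y_k\|$ in place of $\varrho(k,l)$. This proves the lemma on any $2^d$ indices, with a uniform constant.

For $0<s\le1$, let $\pi_s(k)$ be the least index within $\varrho$-distance $s$ of $k$, and define

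$$b_k=\int_0^1(x_k-x_{\pi_s(k)})\,\frac{ds}s.$$

The integrand has norm at most one, and $\pi_s(k)=\pi_s(l)$ for $s\ge\varrho(k,l)$. By Eq.(3),

$$\|b_l-b_k-K(x_l-x_k)\|\le3\varrho(k,l).$$

Let $\Gamma_k$ be the compact convex set of vectors satisfying Eq.(6) with the constant just found. On any $2^d$ indices, the sets $\Gamma_k-b_k$ have a selection that is $C$-Lipschitz for $\varrho$. By (F3) they have one on all indices, with a larger constant. Adding back $b_k$ proves the lemma. □

### A.2 PROOFS FOR SECTION 4

*Proof of Lemma 2.* Add the zero polynomial and the coordinate functions to $\mathcal H$. Apply (F2) to the union $X\subset\mathbb R^{d+1}$ of the graphs of all $h\in\mathcal H$ over the closed unit ball. Identify $x$ with $(x,0)$.

An $\ell$-Lipschitz stratified field $W$ is tangent to each graph at interior points lying on no other graph. By continuity it is tangent to each graph everywhere. Thus $W(x,0)$ is horizontal, and $W(x,h(x))$ is orthogonal to $(\nabla h(x),-1)$. It follows that $|\langle W(x),\nabla h(x)\rangle|\le C\ell|h(x)|$. The coordinate functions give $W(0)=0$, so $0\in X_0$ by (F2), and

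$$|\langle W(x_k),\Delta_k\rangle|\le C\ell c_k.\tag{8}$$

For an index interval $I$, write $\mathcal V(I)$ and $\mathcal C(I)$ for the values of $\mathcal V$ and $\sum c_k$ on that part of the path. We omit $I$ for the whole path. The quantity $\mathcal V(I)$ is finite, superadditive, and at least half the squared diameter of that part.

We prove the following statement by downward induction on $j=d,\dots,0$.

*(P$_j$) There are $M_j\ge1$ and $C_j$ such that $\mathcal V\le C_j\mathcal C$ for every path whose diameter $\delta_0$ satisfies $M_j\delta_0\le S:=\operatorname{dist}(x_0,X_{j-1})$. For $j=0$ there is no condition on the path.*

The lemma is (P$_0$). Put $\theta=1/(30n_0)$. For $0<\delta\le\delta_0$, choose $\nu(\delta)$ intervals as in the definition of $\nu$, each minimal under inclusion. We sort them into three types.

**Type 1: some step has length at least $\theta\delta$.** There are at most $\#\{k:\|\Delta_k\|\ge\theta\delta\}$ such intervals. Their contribution to $\mathcal V$ is at most $\sum_k\|\Delta_k\|^2/(2\theta^2)\le C\mathcal C$.

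**Type 2: all steps are shorter than $\theta\delta$, and all points are within $\theta\delta$ of $X_j$.** Let $I=[k,l]$ be such an interval. Choose $z_t\in X_j$ within $\theta\delta$ of $x_t$, and put $z=z_k$. Minimality gives $\|x_t-x_k\|\le2\delta$ and $\|z_t-z\|\le3\delta$.

Suppose that $j\ge1$ and $M_j$ is large. Then $\operatorname{dist}(z,X_{j-1})\ge S/2>10\delta$. Let $E$ be the tangent space of $X_j$ at $z$, and let $\Pi$ project orthogonally onto $E^\perp$. Each unit $e\in E$ extends to a stratified field $W_e$ with Lipschitz constant $2C_0/S$. For large $M_j$ we have $\|W_e-e\|\le\theta$ within distance $10\delta$ of $z$. In that open ball, $X_j$ is therefore a closed submanifold whose tangent spaces are graphs over $E$ of slope at most $2\theta$.

By lifting a straight segment of $E$, we can move $z_t$ within $X_j$ to a point $z_t'\in z+E^\perp$ with $\|\Pi(z_t'-z_t)\|\le6\theta\delta$. The lift has length at most $6\delta$, so it stays in the ball. By transversality, $z_t'$ is isolated in $X_j\cap(z+E^\perp)$. For $j=0$, take $E=\{0\}$ and $z_t'=z_t$.

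In both cases there are at most $n_0$ distinct points $z_t'$, and consecutive ones are at most $15\theta\delta$ apart. Hence

$$\|\Pi(x_l-x_k)\|\le15n_0\theta\delta=\delta/2.$$

For $j=0$ this is impossible, so Type 2 does not occur. For $j\ge1$, some unit $e\in E$ has $\langle e,x_l-x_k\rangle\ge\delta/2$. Apply Lemma 4 on $I$ with $\sigma=0$ and $v_t=W_e(x_t)$. Together with Eq.(8), it gives

$$\delta/4\le C\,(\mathcal C(I)+\mathcal V(I))/S.$$

There are thus at most $C(\mathcal C+\mathcal V)/(S\delta)$ intervals of this type. Integrating over $\delta\le\delta_0$, they contribute at most $C(\mathcal C+\mathcal V)/M_j$, with $C$ independent of $M_j$.

**Type 3: some point is farther than $\theta\delta$ from $X_j$.** This cannot occur for $j=d$, so (P$_{j+1}$) is available. Put $\kappa=1/(2M_{j+1})$ and cut the whole path into consecutive blocks. A block starting at $k$ ends at the first $l>k$ with $\|x_l-x_k\|\ge\kappa\operatorname{dist}(x_k,X_j)$, or at the final time if there is none.

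Statement (P$_{j+1}$) applies to $[k,l-1]$. Appending one step increases $\nu$ by at most one, so

$$\mathcal V([k,l])\le\mathcal V([k,l-1])+\tfrac12\operatorname{diam}\{x_k,\dots,x_l\}^2\le3\mathcal V([k,l-1])+\|\Delta_{l-1}\|^2\le C\,\mathcal C([k,l]).$$

In a Type 3 interval, start from a point farther than $\theta\delta$ from $X_j$. Move forward or backward in time until the displacement first reaches $\theta\delta/2$. This gives a subinterval $I'$ whose interior points are at least $\theta\delta/2$ from $X_j$.

If at most one block endpoint is interior to $I'$, then a part of $I'$ within one block has displacement at least $\theta\delta/4$. Otherwise $I'$ contains a whole block with displacement at least $\kappa\theta\delta/2$. The number of Type 3 intervals is therefore at most the sum over blocks of their counts $\nu(\kappa\theta\delta/2)$. Their contribution is at most $C\sum_{\text{blocks}}\mathcal V(\text{block})\le C\mathcal C$.

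Altogether, $\mathcal V\le C\mathcal C+C\mathcal V/M_j$. Taking $M_j$ large proves (P$_j$). □

*Proof of Theorem 1.* Use Eq.(5) with $\sigma=1$ and the vectors of Lemma 5. By Eqs.(3) and (6), $v_k=\Lambda x_k+O(R)$. Hence

$$\langle v_0+v_n,x_n-x_0\rangle=\Lambda(\|x_n\|^2-\|x_0\|^2)+O(R^2),$$

$$\langle v_k,\Delta_k\rangle=-\alpha K(h_k(x_k))+O(c_k+R\Lambda\|e_k\|).$$

Lemma 2 bounds the remaining error $C\mathcal V$. □

*Proof of Lemma 3.* By (A.2), for small $x$,

$$\|x-t\nabla f_B(x)\|\le\|x\|+C\|x\|^2\qquad(0\le t\le\alpha).\tag{9}$$

Choose $L<2/\alpha$ that bounds all Hessians near the origin, and put $b=2-\alpha L/2>1$. The descent lemma at $x-\frac\alpha2\nabla f_B(x)$ gives

$$f_B(x)-b\,\tfrac\alpha4\|\nabla f_B(x)\|^2\ge-D(\|x\|+C\|x\|^2).\tag{10}$$

This proves the first assertion.

Now take any trajectory segment $x_0,\dots,x_n$ in a small ball of radius $R$. Apply Theorem 1 to the Taylor polynomials of degree $\lceil q\rceil$ of the finitely many $f_B$. Then $\|e_k\|=O(R^q)$. Put

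$$\varphi_k=h_k(x_k)=f_{B_k}(x_k)+O(R^{q+1}),\qquad\psi_k=\|\Delta_k\|^2/(4\alpha).$$

Eq.(10) gives $0\le b\psi_k\le\varphi_k+2aR^q$. Theorem 1 gives

$$\Lambda(\|x_n\|^2-\|x_0\|^2)\le CR^2+2\alpha\sum_k(G_k+C\Lambda R^{q+1}),$$

where $G_k=K(\psi_k)-K(\varphi_k)+C(|\varphi_k|+\psi_k)$.

Fix $\gamma\in(1/b,1)$ and a large constant $U\ge4M/(1-\gamma)$. If $\varphi_k\le UR^q$, then $\varphi_k$ and $\psi_k$ are $O(R^q)$, so

$$G_k=-q\Lambda\tilde f_{B_k}(x_k)+O(R^q).$$

If $\varphi_k>UR^q$, then $\psi_k\le\gamma\varphi_k$ because $U$ is large. Since $\varphi_k=O(R^2)$ and $K$ is increasing near zero, for small $R$ we get

$$G_k\le-\tfrac{1-\gamma}2K(\varphi_k)\le-\tfrac{1-\gamma}2K(UR^q)\le-q\Lambda MR^q.$$

Combining the cases, uniformly over all segments as $R\to0$,

$$\|x_n\|^2-\|x_0\|^2\le o(R^2)+2\alpha qR^q\sum_k\Big(o(1)+\max\{-\tilde f_{B_k}(x_k)/R^q,-M\}\Big).\tag{11}$$

Choose $\xi>0$ with $q\xi M\le\eta/2$. Put $s_j=(1+\xi)^jr$ and $A=(1+\xi)^J$. For $j<J$, consider the first time an escaping trajectory has norm above $s_{j+1}$, and the last earlier time it has norm at most $s_j$. The segment strictly between these times has norms in $(s_j,s_{j+1}]$. By Eq.(9), its initial and final norms are $s_j+O(r^2)$ and $s_{j+1}-O(r^2)$.

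Apply Eq.(11) to this segment with $R=s_{j+1}$. The maximum there is at most $Y_k+q\xi M$. Let $I$ consist of the steps of these $J$ disjoint segments. Then

$$\sum_{k\in I}(\eta+Y_k)\ge\sum_{j<J}\frac{s_{j+1}^2-s_j^2-o(r^2)}{2\alpha q\,s_{j+1}^q}\ge\frac{1-A^{2-q}-o(1)}{(1+\xi)^q}\cdot\frac{r^{2-q}}{\alpha q(q-2)}.$$

Taking $\xi$ small and then $J$ large proves Eq.(4). □

*Proof of Theorem 2.* **Lower bound.** In Eq.(4) we have $Y_k\le a+o(1)$ and $|I|\le\tau$. Let $r\to0$ and then $\eta\to0$. If $q=\infty$, Lemma 3 applies with every finite exponent, which proves the last assertion.

**Upper bound.** By Lemma 1 applied to each component, some $F=f_i$ has its own depth equal to $as^q(1+O(s^\beta))$. Let $P$ project orthogonally onto $\ker H_i$. Put $G=I-\frac\alpha2H_i$ and $\|g\|_G^2=g^{\mathrm T}Gg$. Then $G\succ0$ and $G\succeq P$. Near the origin, $F(x)\le0$ implies $\|x\|\le2\|Px\|$.

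We claim that, after decreasing $\beta$ to a suitable value in $(0,1/2]$, all small $x$ with $F(x)\le-2^{-q-1}a\|x\|^q$ satisfy

$$\|Px\|\,\|\nabla F(x)\|_G\ge(q-C\|x\|^\beta)\,|F(x)|.\tag{12}$$

Let $h$ be the Taylor polynomial of $F$ of degree $\lceil q\rceil$. Along an analytic arc $x(t)=t^ju+\cdots$ in $\{h<0\}$, with $j\ge1$ and $u\ne0$, we have $H_iu=0$, and $h(x(t))$ vanishes to an order $j'\ge qj$. Moreover,

$$|(h\circ x)'|\le\|\nabla h\|_G\,\|x'\|_{G^{-1}},\qquad\|x'\|_{G^{-1}}\sim j\|Px\|/t.$$

So the ratio $\|Px\|\|\nabla h\|_G/|h|$ has lower limit at least $q$ along every such arc. By curve selection, the same holds as $x\to0$ in $\{h<0\}$. The infimum of the ratio over $\{h<0,\|x\|=s\}$ is semialgebraic in $s$, hence at least $q-Cs^\beta$. In the region of the claim, $|F-h|+\|x\|\|\nabla F-\nabla h\|\le C\|x\||F|$. This proves Eq.(12).

Run gradient descent on $F$ from a minimizer of $F$ on $\{\|x\|\le r\}$. Set

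$$t_k=-F(x_k),\qquad\delta_k=\alpha\|\nabla F(x_k)\|_G,\qquad\sigma_k=r+\sum_{l<k}\delta_l.$$

Then $\|Px_k\|\le\sigma_k$. We show by induction, with $C_1$ large and then $\epsilon$ small, that

$$t_k\ge a\sigma_k^q\,e^{-C_1\sigma_k^\beta}\quad\text{and}\quad\sigma_k\le2\epsilon\qquad(k<\tau).\tag{13}$$

This holds at $k=0$. If it holds at $k$, then $t_k\ge a\sigma_k^q/2$ and $\|x_k\|\le2\sigma_k$, so Eq.(12) applies. That inequality and Taylor's formula give

$$\delta_k\ge\alpha(q-C\sigma_k^\beta)\,t_k/\sigma_k,\qquad t_{k+1}-t_k\ge(1-C\sigma_k)\,\delta_k^2/\alpha.\tag{14}$$

Since $t_{k+1}\le D(4\sigma_k)$, we also have $\delta_k\le C\sigma_k^{q/2}\le C\sigma_k^{1+\beta}$. Therefore

$$\log\frac{t_{k+1}}{t_k}\ge(q-C\sigma_k^\beta)\frac{\delta_k}{\sigma_k}\ge q\log\frac{\sigma_{k+1}}{\sigma_k}-C(\sigma_{k+1}^\beta-\sigma_k^\beta),$$

with $C$ independent of $C_1$. This gives the first part of Eq.(13) at $k+1$. As $\sigma_{k+1}\le4\epsilon$, it follows that $t_{k+1}\ge a\sigma_{k+1}^q/2$. If $k+1<\tau$, then $t_{k+1}\le D(\epsilon)\le2a\epsilon^q$, which gives the second part.

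Eqs.(13) and (14) now imply, for $k<\tau$,

$$\sigma_k^{2-q}-\sigma_{k+1}^{2-q}\ge\alpha aq(q-2)(1-C\sigma_k^\beta).$$

So at most $(1+o(1))r^{2-q}/(\alpha aq(q-2))$ of these steps have $\sigma_k\le\sqrt r$. There are only $O(r^{(2-q)/2})$ others. □

*Proof of Theorem 3.* A prescribed sequence of $T(r)$ batches has probability $N^{-mT(r)}$. Hence $p(r)\ge N^{-mT(r)}$.

For the other direction, note that $\mathbb E(I-\alpha H_B)^2\preceq I-c\,\mathbb EH_B\prec I$. For small $\epsilon$, each step from inside the ball therefore contracts the expected squared norm by a factor $\rho<1$. As in (VSGD), this gives $\mathbb P(\tau=k)\le\rho^kr^2/\epsilon^2$, and so

$$\mathbb P(n\le\tau<\infty)\le C\rho^n.\tag{15}$$

Together with Theorem 2, this settles the case $q=\infty$.

For $q<\infty$ and $\lambda>0$, we claim that

$$\limsup_{x\to0}\mathbb E\,e^{-\lambda\tilde f_B(x)/\|x\|^q}<1\quad\Longrightarrow\quad\liminf_{r\to0}r^{q-2}\log\frac1{p(r)}\ge\frac\lambda{\alpha q(q-2)}.\tag{16}$$

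Choose $M$ large and $\eta$ small so that $\mathbb E[e^{\lambda(\eta+Y_k)}\mid x_k]\le1$ for all small $x_k\ne0$. For each deterministic finite set $I$, successive conditioning gives

$$\mathbb E\prod_{k\in I}\mathbf 1_{\{r<\|x_k\|\le Ar\}}\,e^{\lambda(\eta+Y_k)}\le1.$$

Take $n=\lceil r^{1-q}\rceil$. At most $(n+1)^{2J}$ subsets of $[0,n)$ are unions of $J$ integer intervals. Lemma 3, Markov's inequality and Eq.(15) yield

$$p(r)\le C\rho^n+(n+1)^{2J}\exp\Big(-\frac{\lambda(1-\eta)r^{2-q}}{\alpha q(q-2)}\Big).$$

Letting $r\to0$ and then $\eta\to0$ proves Eq.(16).

Now expand

$$\tilde f_B(x)=\tfrac12x^{\mathrm T}\big(H_B-\tfrac\alpha2H_B^2\big)x+Q_B(x)+O(\|H_Bx\|\|x\|^2+\|x\|^4),\tag{17}$$

where $Q_B$ is the batch average of the $Q_i$. The quadratic form is nonnegative and has the same kernel as $H_B$. Let $x\to0$ with $x/\|x\|\to u$. If $B$ contains an index with $H_iu\ne0$, then $\tilde f_B(x)/\|x\|^q\to+\infty$. The other batches have total probability at most $(n_*/N)^m$.

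By the first assertion of Lemma 3, the upper limit in Eq.(16) is at most $(n_*/N)^me^{\lambda a}$. So Eq.(16) applies whenever $\lambda a<m\log(N/n_*)$. Theorem 2 completes the proof. □

*Proof of Theorem 4.* The expression defining $\Phi$ is upper semicontinuous in $u$, so its maximum is attained. The function $\Phi$ is finite and convex, with $\Phi(0)=n_*/N<1$. Since $q=3$, there are an index $i$ and points $x\to0$ with $f_i(x)\le-\frac a2\|x\|^3$. Any limiting direction $u$ has $H_iu=0$ and $Q_i(u)<0$. Thus $\Phi(\lambda)\to\infty$, so $\lambda_*$ exists and is unique.

**Upper bound on $p$.** By Eq.(17) and independence within a batch,

$$\limsup_{x\to0}\mathbb E\,e^{-m\lambda\tilde f_B(x)/\|x\|^3}\le\Phi(\lambda)^m.$$

Apply Eq.(16) with $m\lambda$ in place of $\lambda$, and let $\lambda\uparrow\lambda_*$.

**Lower bound on $p$.** Let $u$ attain $\Phi(\lambda_*)$. Put $S=\{i:H_iu=0\}$ and $U=\bigcap_{i\in S}\ker H_i$. The weights $\theta_i=e^{-\lambda_*Q_i(u)}/N$ form a probability distribution on $S$. Let $g=-\sum_{i\in S}\theta_iQ_i$, restricted to $U$, and put $a'=g(u)$.

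The relative entropy of $\theta$ with respect to uniform sampling is $\sum_i\theta_i\log(N\theta_i)=\lambda_*a'$. It is positive because $|S|<N$. For unit $w\in U$, Jensen's inequality gives

$$e^{\lambda_*(g(w)-a')}\le\frac1N\sum_{i\in S}e^{-\lambda_*Q_i(w)}\le1,$$

so $g(w)\le a'$.

Sample the indices from $\theta$, and write $\mathbb P'$ and $\mathbb E'$ for this law. Decompose $x=sw+z$, where $s>0$, $w\in U$ is a unit vector and $z\perp U$. Set

$$Z=\|z\|/s,\qquad\Psi=a'-g(w)+Z^2\ge0.$$

For $Z\le1$ and small $s$, one step changes the component in $U$ by $-\alpha s^2\nabla(Q_B|_U)(w)+O(s^2(Z+s))$, and sends $z$ to $(I-\alpha H_B)z+O(s^2)$. Denote the new values by a superscript $+$. Then

$$\begin{aligned}
\mathbb E'[s^+-s]&=s^2\big(3\alpha g(w)+O(Z+s)\big),\\
\mathbb E'[1/s-1/s^+]&=3\alpha g(w)+O(Z+s),\\
\mathbb E'g(w^+)&\ge g(w)-Cs(Z+s),\\
\mathbb E'(Z^+)^2&\le(1-c)Z^2+Cs(Z+s).
\end{aligned}$$

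The first two lines use Euler's identity for $g$. The third holds because the leading mean increment of $w$ is $\alpha s$ times the spherical gradient of $g$. The fourth holds because $\sum_i\theta_iH_i$ is positive definite on $U^\perp$.

The last two lines give $\mathbb E'\Psi^+\le\Psi+Cs^2$. Fix a small $\psi_0>0$. While $\Psi\le\psi_0$ and $s\le\epsilon$, the first line is at least $cs^2$, so $\Psi-Cs$ is a supermartingale for a suitable $C$.

For $\bar\psi\le\psi_0$ and $\bar s\le\epsilon$, let $\tau'$ be the first time that $\Psi>\bar\psi$ or $s>\bar s$. Optional stopping, from initial values $s_0$ and $\Psi_0$, gives

$$\mathbb E'\tau'\le\frac1{s_0\big(3\alpha a'-C\sqrt{\bar\psi}-C\bar s\big)},\qquad\mathbb P'(\Psi_{\tau'}>\bar\psi)\le\frac{\Psi_0+C\bar s}{\bar\psi}.$$

Let $\mathcal E$ be the event that $\tau'<\infty$ and $\Psi_{\tau'}\le\bar\psi$, so that $s_{\tau'}>\bar s$. By Wald's identity, the relative entropy of the stopped batch sequence is $m\lambda_*a'\,\mathbb E'\tau'$. The data-processing inequality then gives

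$$\log\frac1{\mathbb P(\mathcal E)}\le\frac{m\lambda_*a'\,\mathbb E'\tau'+\log2}{\mathbb P'(\mathcal E)}.\tag{18}$$

We use Eq.(18) twice. First start from $x_0=ru$, with $\bar s=r^{1/2}$ and $\bar\psi=r^{1/4}$. Then $\mathbb P'(\mathcal E)\to1$, and the right side is at most $(1+o(1))\,m\lambda_*/(3\alpha r)$.

Next start from any point reached on that event, with $\bar s=\epsilon$ and $\bar\psi=\psi_0$. Since $\epsilon$ is small, $\mathbb P'(\mathcal E)\ge1/2$, and the right side is $O(r^{-1/2})$. On this second event the iterate has left the ball of radius $\epsilon$. The strong Markov property gives

$$\log\frac1{p(r)}\le(1+o(1))\,\frac{m\lambda_*}{3\alpha r}.\qquad\square$$
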